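# Gridlock beyond Every Reaction Range: A Sharp Sidestep Threshold for Safe Navigation on Straight Paths

Claude

*Autonomous unpublished manuscript*

**Short title:** Limits of speed-only deconfliction

**Local speed modulation promises collision-free, deadlock-free navigation with a sensing range independent of the number of agents. We test this promise for identical planar agents on straight paths that cruise at a common speed until another agent comes within a reaction range $R$. Let $d$ be the safety distance. For every $R\ge d$, we construct a scenario with $O((R/d)^6)$ agents on which every speed-only controller of this kind collides or gridlocks, even if control becomes centralized at first detection. The scenario is resolvable at its start. It contains shallow merges but no head-on encounters. The obstruction persists if agents may sidestep by any fixed distance below $d/2$. This threshold is exact: with sidesteps of $d/2$, range $200d$ suffices for every finite population. For speed-only control, a range polynomial in the population size suffices when encounter angles are bounded away from $180^\circ$, and a constant range suffices when all headings lie within a fixed acute angle of one direction. These three controllers exchange no messages. They assume kinematic agents that start out of range of one another, sense positions and headings exactly, and share a compass and a clock.**

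**One-sentence summary:** For agents that cruise along straight paths until they detect one another, a fixed reaction range can serve every population exactly when they may sidestep by at least half the safety distance.

## Introduction

Robots that share a workspace often keep their planned paths and resolve conflicts by changing speed. This separates slow geometric planning from fast coordination [1–3]. The coordination layer must provide *safety*, meaning that agents keep a required distance, and *liveness*, meaning that every agent completes its route.

Large populations add a third requirement. Sensors have limited range, and an agent with nobody nearby should simply proceed. One therefore wants a single reaction range that works for any number of agents.

Sinhmar, Srivastava, and Leonard [4] introduced neuromorphic decision dynamics (NDD) for this purpose. Their main theorem gives safety and liveness by speed modulation, with a sensing radius independent of population size, under joint design conditions and for *admissible* conflict episodes. Admissibility includes two geometric hypotheses. The conflicts must be resolvable by speed modulation, and crossing angles must be bounded away from zero, a condition introduced to rule out head-on encounters.

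It is natural to hope that sufficiently early detection makes resolvability automatic once head-on encounters are excluded. For any fixed number of agents, it does. This leads to the question: *Can any controller with a fixed reaction range achieve safe-and-live deconfliction for populations of arbitrary size by changing speed alone?*

We prove that none can. Agents far beyond one another's range can already be committed to passing in a particular order. We arrange these commitments so that no agent can get through unless too many others are packed into a narrow strip. The population becomes trapped before any two agents detect each other, so the choice of decision dynamics is irrelevant.

We then determine what restores scalability. The required freedom to leave a path is exactly half the safety distance. Below that threshold, for heading sets made of finitely many arcs with no opposite headings, a fixed range suffices exactly when the traffic is one-way.

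## Results

### Prescribed-path motion and reaction range

A *scenario* assigns each of finitely many agents a start $p_i\in\mathbb R^2$ and a unit heading $e_i$. Agent $i$'s path is the ray from $p_i$ in direction $e_i$, and its position is

$$
q_i(t)=p_i+s_i(t)e_i+\delta_i(t),\qquad |\delta_i(t)|\le w. \tag{1}
$$

The progress $s_i$ is continuous and nondecreasing. The displacement $\delta_i$ is continuous and may point in any direction. Both vanish at time zero. We call $p_i+s_ie_i$ the *reference point* and $w$ the *sidestep allowance*. Speed-only control is the case $w=0$.

A motion is *safe* if $|q_i(t)-q_j(t)|\ge d$ for all $i\ne j$ and all $t$. It is *live* if every $s_i(t)\to\infty$.

A scenario is *resolvable* if it admits a safe-and-live speed-only motion, and *$R$-separated* if its starts are more than $R$ apart. Its *encounter angle* is the largest angle between the headings of two agents whose paths come closer than $d$, or zero if there is no such pair.

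**Controllers.** A controller has *reaction range* $R$ if each agent cruises, with $s_i(t)=t$ and $\delta_i(t)=0$, until another agent first comes within distance $R$ of it. Afterward the controller may use communication, global information, randomization, and arbitrary speeds.

NDD started at its nominal equilibrium has reaction range equal to its sensing radius. Without sensed neighbors, its conflict evidence and decision state stay zero.

Our positive results use a smaller class. A *local controller of range $R$* has reaction range $R$, never exceeds unit speed, and uses no messages or identifiers. Each agent uses only its own heading, a common compass and clock, and its observations of the relative positions and headings of agents within distance $R$.

### Traversal orders that precede detection

In every safe motion, the reference points satisfy

$$
|(p_i+s_ie_i)-(p_j+s_je_j)|\ge d-2w. \tag{2}
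$$

Suppose $w<d/2$ and two paths run closer than $d-2w$ along a stretch. The rear agent cannot overtake the front agent on that stretch, however far apart they currently are.

Such orders form chains. Each link changes the heading only slightly, but a long chain can turn through a full circle. The following theorem shows that these chains can trap an entire population.

### Limits and guarantees for safe-and-live deconfliction

**Theorem 1. Scalability of deconfliction on straight paths.** *In model (1), the following statements hold.*

1. *Gridlock beyond every range. Let $0\le w<d/2$ and $R\ge d$. There is an $R$-separated, resolvable scenario with encounter angle below $60^\circ$ and*
$$
N\le C\left(\frac{R}{d-2w}\right)^6
$$
*agents, where $C$ is an absolute constant, on which every controller with reaction range $R$ fails. Either safety is violated or every agent's progress stays bounded.*

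2. *Polynomial range for a bounded population. For every $N$ and $0\le\beta<\pi$, a local speed-only controller of range $R=16N^3d/\cos(\beta/2)$ is safe and live on all $R$-separated scenarios with at most $N$ agents and encounter angle at most $\beta$.*

3. *Constant range with sidesteps. If $w\ge d/2$, one local controller of range $R=200d$ is safe and live on all $R$-separated scenarios.*

4. *One-way traffic. Let $w<d/2$. Let $H$ be a finite union of closed arcs of headings, each of positive length, containing no two opposite headings.*
   - *If $H$ lies within an angle $\theta<\pi/2$ of some direction, one local speed-only controller of range $R=5d/\cos\theta$ is safe and live on all $R$-separated scenarios with headings in $H$.*
   - *Otherwise, for every $R$ there is an $R$-separated, resolvable scenario with headings in $H$ on which no controller with reaction range $R$ is safe and live.*

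The proof is given in the Supplementary Text and assembled in Sec. S5.

Conclusions 1 and 3 place the sidestep threshold exactly at $d/2$. For speed-only control with a fixed encounter-angle bound $\beta\in[\pi/3,\pi)$, conclusions 1 and 2 place the required range between constant multiples of $dN^{1/6}$ and $dN^3$.

**Roadmap of the mechanisms.**

*Interlocking:* The agents travel on tangent lines to a large circle and form a sparse band around it. Each is locked behind an agent on the next line. Following these locks leads from any agent to the rear edge of the band, so the front cannot advance far without the rear.

*Compression:* Tangent lines crowd together near the circle. If one agent reached its point of tangency, a whole section of the band would lie in a strip too narrow to hold it. This remains true if agents may reverse by as much as $R$ (Proposition S1).

*Undetected approach:* Farther from the circle the lines spread apart, and the agents could pass one at a time. Cruising carries this resolvable configuration into the trap while all distances remain above $R$.

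*Closing the cycle with few headings:* Three short arcs can replace the circle. Staggered columns of parallel agents carry the locks around the corners of a triangle (Proposition S2).

*Restoring progress:* In one-way traffic, agents can safely yield to whoever is ahead in the common direction. Sidesteps of $d/2$ let any two agents pass each other, so four one-way classes can share the plane without blocking one another.

### Gridlock in random sparse crowds

The trap does not require precise placement.

**Corollary 1. Gridlock at any fixed positive density.** *Fix $\lambda>0$, $R\ge d$, and $w<d/2$. From a planar Poisson process of intensity $\lambda$, delete every point that has another within distance $R$. Place an agent at each remaining point of the annulus $\rho<|x|<1.1\rho$. Direct it along the tangent that passes the circle $|x|=\rho$ counterclockwise. The probability that a safe-and-live motion exists tends to zero as $\rho\to\infty$.*

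## Discussion

A feedback law can select only among traversal orders that are still physically available. Theorem 1 shows that every successful choice can disappear before the first detection.

This does not contradict the conditional theorem of [4]. Our scenarios contain same-line following and very shallow merges, and they are no longer resolvable when conflicts are detected. They show that the admissibility hypotheses cannot be relaxed to "initially resolvable and free of head-on encounters," either for NDD or for any other speed-only controller with a fixed reaction range.

### Related work

**Reactive Avoidance and Deadlock.** Reciprocal velocity obstacles and barrier certificates provide local collision avoidance [5, 6]. Grover et al. characterize deadlocks of barrier-based controllers [7], and Rostomyan et al. give a centralized deadlock-free design for a shared conflict zone [8]. These results concern particular feedback laws. Our trapped configurations are a liveness analog of inevitable collision states [9]. Impossibility results under limited visibility are known for other tasks, such as cohesive convergence with unbounded asynchrony and sensing error [10]. We know of no earlier proof that the reaction range of every speed-only controller on straight paths must grow with population size when head-on encounters are absent.

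**Coordination on Fixed Paths.** Coordination spaces and priority relations are classical [2, 3]. Prioritized methods are complete when routes avoid the relevant starts and goals [11, 12], and Lemma S1 is an instance of this principle. Constant local clearance suffices for centralized planning when waiting robots may move aside within revolving areas [13, 14]. Our sidestep maneuver adapts that idea by sharing the displacement between two agents. The bisector coordinate in our cluster controller is familiar from intersecting aircraft flows [15].

**Traffic and Interconnection Networks.** Cycles of full buffers are a standard cause of deadlock, and separating traffic into acyclic classes is a standard remedy [16]. Conclusion 3 uses that remedy, together with front-first ordering as in the translation of planar objects [17]. OpenRing prevents gridlock on lane networks by inspecting chains of full segments [18]. In our construction, gridlock becomes unavoidable before any queue exists.

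### Importance and future directions

Steering is proposed in [4] as a possible improvement in efficiency. For unrestricted headings, Theorem 1 makes it necessary for a population-independent range and specifies how much is needed. A system confined to its paths must restrict its routes or coordinate agents before they meet.

Three questions remain. The optimal exponent for the range lies between $1/6$ and $3$. It would be useful to remove the compass and clock from the positive results. We also do not settle whether a positive lower bound on crossing angles, with head-on encounters excluded, is by itself enough for a constant-range local controller.

### Limitations

The lower bound is asymptotic. Its unoptimized constant is about $3\times10^{15}$, so it rules out population-independent guarantees without predicting failure in a small fleet. It also does not cover schedules that hold agents back before any detection.

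The positive results assume exact sensing, observable headings, and instantaneous velocity changes. They establish safety and liveness but make no claim of optimal throughput.

## Materials and Methods

### Bands of agents on tangent lines

Fix integers $L\ge30$ and $m\ge4L$, and parameters

$$
Q=13Lm,\qquad 0<\alpha\le\frac1{12LQ^2},\qquad \rho=\frac{L}{\tan(\alpha/2)}. \tag{3}
$$

Then $1.99L\le\rho\alpha\le2L$. Write $n(\phi)=(\cos\phi,\sin\phi)$ and $e(\phi)=(-\sin\phi,\cos\phi)$. *Lane $j$* is the line

$$
x_j(\sigma)=\rho\,n(j\alpha)+\sigma e(j\alpha),
$$

directed toward increasing $\sigma$. It touches the circle of radius $\rho$ at $\sigma=0$. We use two arrangements.

- A *closed band* has lanes $j\in\mathbb Z/J\mathbb Z$, where $J\alpha=2\pi$ and $m$ divides $J$. Set $a_j=0$.
- An *open band* has lanes $j=0,\dots,J$, where $J\alpha\le1$. Set $a_j=\lfloor j/2\rfloor$.

Lane $j$ carries one agent $(j,k)$ for each integer *label* $k$ with

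$$
a_j\le k<a_j+Q,\qquad k\equiv j\pmod m. \tag{4}
$$

Each lane therefore has $13L$ agents. The band is *at depth $S$* if agent $(j,k)$ has coordinate $\sigma=-S-Lk$. It is *near depth $S$* if every coordinate is within $L/8$ of this value.

### Local controller design

All three controllers divide time into common rounds.

**Cluster controller.** Set $r=8N^2d/\cos(\beta/2)$ and use rounds of duration $r/4$. Call a pair *clear* if its headings differ by more than $\beta$, or if

$$
|(q_j-q_i)\cdot b_{ij}|\ge d,\qquad b_{ij}=\frac{e_i+e_j}{|e_i+e_j|}. \tag{5}
$$

At the start of a round, *clusters* and *superclusters* are the connected components obtained by linking agents within distances $r$ and $2r$, respectively. Within each supercluster, order the clusters by their lexicographically first member in compass coordinates.

Each cluster in turn takes the largest common advance in $[r/8,r/4]$ that leaves its members clear of all members of earlier clusters at the end of the round. It covers this distance at constant speed.

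**Front-first rule.** In the other two controllers, an agent cruises until another first comes within range. It then stops and takes part in every round that starts from that time on.

A *class* has a unit direction $u$ and a constant $0<\kappa\le1$ such that its headings satisfy $e\cdot u\ge\kappa|e\cdot u^\perp|$. Define

$$
\|x\|_*=|x\cdot u|+\kappa|x\cdot u^\perp|,\qquad\text{so that}\qquad \kappa|x|\le\|x\|_*\le\sqrt2\,|x|. \tag{6}
$$

One agent is *ahead* of another if its pair $(q\cdot u,q\cdot u^\perp)$ is lexicographically larger.

Fix a gap $g$ and a length $\ell\ge d$. When its class is active, an agent *hops* if no classmate ahead of it is within $*$-distance $g+3\ell$ at the start of the round. A hop advances its reference point by a distance in $[d,\ell]$. The reference points of all other participating agents stay fixed.

**One-way controller.** Use one class, active in every round, with $u$ the common direction, $\kappa=\cos\theta$, $g=2d$, and $\ell=d$. Rounds last $d$ time units.

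**Sidestep controller.** Assign each heading to its nearest cardinal direction, breaking ties by a fixed convention. Activate the four classes cyclically, with $\kappa=1$, $g=60d$, and $\ell=30d$. Rounds last $100d$ time units.

A hopper chooses the shortest advance in $[d,30d]$ whose endpoint is at least $4d$ from every other agent. A *bystander* is another agent closer than $d$ to the hop segment. Let $x$ be the coordinate along this segment and $x_b$ that of bystander $b$. The maneuver has three phases.

1. Each bystander moves $d/2$ directly away from the hopper's line. If it is on the line, it moves to the hopper's left.
2. The hopper advances. Near $b$, it is displaced to the side opposite $b$ by $\min\{d/2,\,(3d/2-|x-x_b|)_+\}$.
3. The bystanders return.

---

# Supplementary Text

## S1. Conventions and outline

Section S2 constructs the circular trap, and Section S3 constructs a trap from three narrow ranges of headings. Section S4 verifies the controllers. Section S5 proves Theorem 1 and Corollary 1.

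In Sections S2 and S3, lengths are scaled so that $d-2w=1$. By (2), reference points in a safe motion stay at least $1$ apart.

**Lemma S1 (Sequential release).** *Suppose the agents can be ordered so that each remaining path stays at least $d$ from the current positions of all later agents. Then a safe-and-live speed-only continuation exists.*

*Proof.* Let $\Delta$ be the diameter of the current configuration. Release the agents in order at unit speed, at time intervals $\Delta+d$. Moving agents avoid waiting agents by hypothesis. Two moving agents have traveled distances differing by at least $\Delta+d$, so they are at least $d$ apart. ∎

## S2. Gridlock in a sparse band

### S2.1. Bands are sparse away from the circle

Put $\psi=i\alpha/2$. Resolving vectors along $n(j\alpha+\psi)$ and $e(j\alpha+\psi)$ gives

$$
|x_{j+i}(\sigma')-x_j(\sigma)|^2=\big[(\sigma+\sigma')\sin\psi\big]^2+\big[(\sigma'-\sigma)\cos\psi+2\rho\sin\psi\big]^2. \tag{S1}
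$$

For $0\le i\le Q$, convexity of the tangent and the bounds $x\le\tan x\le x+x^3$ on $[0,1]$ give

$$
0\le2\rho\tan\psi-2Li\le\tfrac12Li^3\alpha^2\le0.01. \tag{S2}
$$

**Lemma S2 (Separation).** *At every depth $S\ge2L/(m\alpha)$, the agents of a band are at least $0.9L$ apart.*

*Proof.* Write two distinct agents as $(j,k)$ and $(j+i,k')$, with $0\le i\alpha\le\pi$.

If $i\ge m$, then $\sin\psi\ge m\alpha/\pi$. The first bracket in (S1) has magnitude at least $2Sm\alpha/\pi>L$.

If $i<m$, then

$$
\sigma'-\sigma+2Li=L\big(2i-(k'-k)\big).
$$

By (4), the integer multiplying $L$ is congruent to $i$ modulo $m$, so it is nonzero for $0<i<m$. It is also nonzero for $i=0$, since then $k'\ne k$. By (S2), the second bracket has magnitude at least $(L-0.01)\cos\psi\ge0.9L$. ∎

### S2.2. Inherited orders force overcrowding

**Lemma S3 (Interlocking).** *Suppose a band starts near some depth and moves continuously along its lanes during $[0,T]$. Suppose all distances stay at least $1$ and all coordinates stay in $(-1/\alpha,0]$. If an agent on lane $j$ has $\sigma(T)=0$, then:*

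1. *every existing lane $j+i$, with $i\ge0$, has an agent with $\sigma(T)\ge-2Li$;*
2. *the band is open, and $J-j<3Q$.*

*Proof.* Agents on one lane keep their order, with the largest label at the rear.

Consider agents on two consecutive lanes. Let their labels be $h$ and $h'\le h+1$, and their coordinates $\sigma$ and $\sigma'$, with primes denoting the later lane. Initially $\sigma'-\sigma+2L\ge L-L/4>0$. If this quantity vanished, so would the second bracket in (S1), because $2\rho\tan(\alpha/2)=2L$. The distance would then be $|\sigma+\sigma'|\sin(\alpha/2)<1$. Hence

$$
\sigma'(t)>\sigma(t)-2L\qquad(0\le t\le T). \tag{S3}
$$

For conclusion 1, let $(j,k)$ be the agent with $\sigma(T)=0$. Let $k_i$ be the largest label on lane $j+i$ not exceeding $k+i$. It exists because $k+i\equiv j+i\pmod m$ and $k+i\ge a_{j+i}$.

We claim that $k_{i+1}\le k_i+1$. This is immediate if $k_i=k+i$. Otherwise $k_i$ is the largest label on its lane, so

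$$
k_i+1+m\ge a_{j+i}+Q+1\ge a_{j+i+1}+Q.
$$

Every label on the next lane is then below $k_i+1+m$ and congruent to $k_i+1$. This proves the claim. Applying (S3) along the chain shows that agent $(j+i,k_i)$ has $\sigma(T)\ge-2Li$.

For conclusion 2, suppose lanes $j,\dots,j+3Q-1$ all exist. In a closed band they do, and they are distinct by (3). For $2Q\le i<3Q$,

$$
a_{j+i}+Q\le a_j+\lceil i/2\rceil+Q\le k+i.
$$

Thus $(j+i,k_i)$ is the rearmost agent on its lane. Every agent on that lane consequently satisfies $-2Li\le\sigma(T)\le0$.

These $Q$ lanes carry $13LQ$ agents. Assign each the number $\sigma(T)+2Li\in[0,6LQ)$. This interval is a union of $12LQ$ half-open intervals of length $1/2$, so two of the numbers differ by less than $1/2$.

The lane indices of those two agents differ by less than $Q$. By (S2), the second bracket in (S1) has magnitude at most $0.51$. The first has magnitude at most $12LQ\cdot Q\alpha/2\le1/2$. Their distance is less than $1$, a contradiction. ∎

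For the rest of this section, take the closed band with

$$
m=4L,\qquad Q=52L^2,\qquad J=2^{18}L^5,\qquad S_0=\frac1{2\alpha}=\frac{2L}{m\alpha}. \tag{S4}
$$

Condition (3) holds because $2^{18}>24\pi\cdot52^2$. The band has $13\cdot2^{18}L^6$ agents.

**Proposition S1 (No agent reaches the circle).** *Start the band (S4) near depth $S_0$. Consider any continuous motion along the lanes with all distances at least $1$, in which no agent retreats more than $1/(4\alpha)$ behind its start. Then no agent reaches $\sigma=0$.*

*Proof.* Since $LQ+L<1/(4\alpha)$, all initial coordinates lie in $(-3/(4\alpha),0)$. Suppose $T$ is the first time an agent reaches zero. Lemma S3 applies on $[0,T]$ and says that the band is open, a contradiction. ∎

### S2.3. The band is resolvable earlier in its approach

**Lemma S4 (Resolvability and encounter angle).** *If $L\ge30d$, the band (S4) at depth $\rho/2$ is a resolvable scenario with encounter angle below $60^\circ$.*

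*Proof.* We advance each agent by at most $L/4$ to a point at least $d$ from every other lane. Throughout this advance, $s=-\sigma$ lies in $[0.49\rho,0.51\rho]$.

Put $\gamma=\arctan(s/\rho)\in[0.45,0.48]$. With $\psi=i\alpha/2$, the distance from $x_{j+i}(-s)$ to lane $j$ is

$$
|\rho\cos2\psi+s\sin2\psi-\rho|=2\sqrt{\rho^2+s^2}\;|\sin\psi\,\sin(\psi-\gamma)|. \tag{S5}
$$

As $s$ runs over an interval of length $L/4$, the angle $\gamma$ runs over an interval of length at least $L/(4\cdot1.27\rho)>2\alpha/25$. We can therefore stop where $\gamma$ is at least $\alpha/25$ from the lattice $(\alpha/2)\mathbb Z$.

This lattice contains $\pi\mathbb Z$. For $i\not\equiv0\pmod J$, both $\psi$ and $\psi-\gamma$ are thus at least $\alpha/25$ from $\pi\mathbb Z$. One of them is at least $\gamma/2$ from it. The distance (S5) is at least

$$
2\rho\cdot0.22\cdot\frac{\alpha}{26}\ge\frac L{30}\ge d.
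$$

The advances are safe, since Lemma S2 keeps all distances at least $0.9L-L/2>d$. Lemma S1 now applies, taking the agents of each lane from front to rear.

For the encounter angle, suppose $\pi/3\le i\alpha\le\pi$. Every path on lane $j+i$ has $\sigma\ge-0.51\rho$, and hence

$$
\rho-n(j\alpha)\cdot x_{j+i}(\sigma)\ge2\rho\sin\psi\,(\sin\psi-0.51\cos\psi)\ge\frac\rho{20}>d.
$$

Such a path stays more than $d$ from lane $j$. ∎

## S3. Gridlock with three narrow ranges of headings

**Proposition S2 (Triangular trap).** *Let $u_0,u_1,u_2$ be pairwise nonparallel unit vectors with $\sum_c\mu_cu_c=0$ for some $\mu_c\in(0,1]$. For every $R$, there is an $R$-separated, resolvable scenario, with each heading arbitrarily close to some $u_c$, on which no controller with reaction range $R$ is safe and live.*

*Proof.* Indices $c$ are taken modulo $3$. Choose triangle vertices with $V_{c+1}=V_c+\mu_cu_c$. All asymptotic estimates refer to $L\to\infty$ and are uniform over agents.

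*Bands.* Take three open bands at depth $S_0$, with

$$
m=L^3,\quad \alpha=L^{-10},\quad S_0=\frac{2L}{m\alpha}=2L^8,\quad J_c=\lfloor\mu_cL^9\rfloor.
$$

Put $D=2L^{10}$. For large $L$, condition (3) holds. All coordinates lie in $(-1/\alpha,0)$, because their magnitudes are at most $L^{10}/2+O(L^8)$. Headings within a band differ by at most $1/L$.

In band $c$, mark the entry $E_c=x_0(0)$ and the exit $X_c=x_{J_c}(-6LQ)$. The chord $E_cX_c$ has length $D(\mu_c+o(1))$, and its direction is within $o(1)$ of every heading in the band.

The chord lengths satisfy the strict triangle inequalities for large $L$. Rotate and translate the bands so that

$$
X_c=E_{c+1},\qquad E_c=D(V_c+o(1)).
$$

The headings of band $c$ are then $u_c+o(1)$.

*Escorts.* Let $e$ be the heading of the last lane of band $c$, and $e'$ that of lane $0$ of band $c+1$. Put $M=2S_0$. For $\nu=1,\dots,M$, add an escort with heading $e$ on the line

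$$
X_c-\tfrac\nu2e'+\xi e,
$$

starting at $\xi=-\mu_cD/10+\nu L<0$.

Regard the front agent of lane $J_c$ as escort $0$. It starts at $\xi=-\mu_cD/4+o(D)$. Initially, therefore, $\xi_0<\xi_1<\dots<\xi_M$. Consecutive escorts with equal $\xi$ would be $1/2$ apart, so this order persists in every safe motion.

Let $b$ be agent $(0,0)$ of band $c+1$. Its reference point is $X_c+\sigma_be'$, and initially $\sigma_b=-M/2$.

Suppose escort $0$ reaches $\xi=0$ at time $t_0$. Then the escorts first reach $\xi=0$ at times $t_M<\dots<t_1<t_0$. Safety requires

$$
|\sigma_b(t_\nu)+\nu/2|\ge1\qquad(0\le\nu\le M).
$$

Since $\sigma_b$ is nondecreasing, this gives $\sigma_b(t_M)\ge1-M/2$. If $\sigma_b(t_\nu)\ge1-\nu/2$, then $\sigma_b(t_{\nu-1})>-(\nu-1)/2$, and safety improves this to $\sigma_b(t_{\nu-1})\ge1-(\nu-1)/2$. By induction,

$$
\sigma_b(t_0)\ge1. \tag{S6}
$$

*Gridlock.* Suppose a safe motion has a first time $T$ at which an agent of any of the three bands reaches $\sigma=0$. Lemma S3 applies to that band. Its two conclusions show that the front agent of the last lane has $\sigma(T)>-6LQ$, so it has passed the exit. By (S6), an agent of the next band has $\sigma(T)\ge1$. This contradicts the choice of $T$.

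*Undetected approach.* Define the scenario by moving every agent back by $2D$ along its line. Call band $c$ together with its escorts *group $c$*.

After a backward shift $\tau D$, with $0\le\tau\le2$, positions in group $c$ have the form

$$
D\big(V_c+(y-\tau)u_c+o(1)\big).
$$

For band agent $(j,k)$ we have $y=3Lj/(2D)\in[0,3\mu_c/4]$. For the added escorts, $y=9\mu_c/10$.

The three segments $V_c+[-2,9\mu_c/10]u_c$ are pairwise disjoint. Indeed, lines $c$ and $c+1$ meet only at $V_{c+1}$, which is not on segment $c$. Different groups thus stay a distance of order $D$ apart, as do each band and its added escorts.

Within a band, Lemma S2 gives distance at least $0.9L$. Added escorts of one group are at least $L-1/2$ apart. For large $L$, cruising therefore reaches the trapped configuration without any detection.

*Resolvability.* At the start, rescaled group $c$ lies within $o(1)$ of $V_c+[-2,-1.1]u_c$. This segment has positive distance from the other two lines of the triangle. The paths of the other groups therefore stay at least $d$ from its starts.

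Within group $c$, order the agents by decreasing $p_i\cdot u_c$. The vector from an agent to a later one has length at least $0.9L$ and makes an angle of at least $\pi/2-o(1)$ with the first agent's heading. For large $L$, the later agent is at least $d$ from the first agent's path. Lemma S1 applies. ∎

## S4. Safety and liveness of the local controllers

### S4.1. Polynomial range without sidesteps

**Proposition S3 (Cluster controller).** *The cluster controller satisfies conclusion 2 of Theorem 1.*

*Proof.* A supercluster has diameter at most $2(N-1)r<2Nr=R$. Each member sees all of it and can compute the same advances. An agent alone in its supercluster advances $r/4$, at unit speed. The controller is therefore local with range $R$.

Pairs whose headings differ by more than $\beta$ are always safe, by the encounter-angle hypothesis. For a pair at angle $\phi\le\beta$, advances $\tau_i,\tau_j$ change the scalar product in (5) by $(\tau_j-\tau_i)\cos(\phi/2)$. A clear pair moving at equal speeds thus stays clear and safe.

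When a cluster chooses its advance, each pair with a member of an earlier cluster excludes an open interval of length at most $2d/\cos(\beta/2)$. There are at most $N^2/4$ such pairs, so the excluded length is at most $r/16$. The allowed subset of $[r/8,r/4]$ is nonempty and compact, and the choice is well defined.

We show by induction that all pairs within a cluster are clear at the start of each round. Initially the clusters are singletons. During a round, any distance changes by at most $r/2$, so each new cluster lies within an old supercluster. All pairs in that supercluster end the round clear, either by equal speeds or by the choice of advances.

Pairs within a cluster are consequently safe throughout each round. Pairs in different clusters stay more than $r/2\ge d$ apart. Every agent advances at least $r/8$ per round, which proves liveness. ∎

### S4.2. Constant range in one-way traffic

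**Lemma S5 (Front-first rule).** *Within a class, simultaneous hoppers start more than $g+3\ell$ apart in the norm (6). Reference points of participating agents that start a round at $*$-distance at least $g$ retain this bound. If the class is finite and active infinitely often, all its agents are live.*

*Proof.* Of two classmates within $*$-distance $g+3\ell$, only the one ahead can hop. This proves the first claim.

For such a pair, let $x$ point from the rear agent to the front agent, so $x\cdot u\ge0$. An advance $se$ of the front agent gives

$$
\|x+se\|_*\ge\|x\|_*+s\big(e\cdot u-\kappa|e\cdot u^\perp|\big)\ge\|x\|_*.
$$

A more distant pair loses at most $2\sqrt2\,\ell<3\ell$ in one round. This proves the second claim.

Suppose some agents have bounded progress. They hop only finitely often, so their reference points eventually stop changing. All other classmates eventually leave every bounded set. The foremost stopped agent then has no nearby classmate ahead and must hop, a contradiction. ∎

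**Proposition S4 (One-way controller).** *If all headings are within $\theta<\pi/2$ of $u$, the one-way controller with $R=5d/\cos\theta$ is local, safe, and live on every $R$-separated scenario.*

*Proof.* The headings satisfy $e\cdot u\ge\cos\theta\ge\kappa|e\cdot u^\perp|$. By (6), every agent within $*$-distance $g+3\ell=5d$ is visible.

A cruising agent is at least $R$ from all others, up to and including the instant it stops. Its $*$-distances are then at least $5d$, and they stay at least $5d-\sqrt2\,d>g$ for the rest of that round.

Lemma S5 therefore keeps all $*$-distances at least $2d$. Euclidean distances are at least $\sqrt2\,d$, and the same lemma gives liveness. ∎

### S4.3. Constant range with sidesteps

**Proposition S5 (Sidestep controller).** *With $R=200d$, the sidestep controller is local, safe, and live on every $R$-separated scenario. Its displacements never exceed $d/2$.*

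*Proof.* We maintain two invariants at the start of each round: all agents are at least $4d$ apart, and classmates are at $*$-distance at least $60d$.

Cruising agents are at least $200d$ from all others. After one stops, participating agents move by at most $31d$ before the next round. Cruising and newly stopped agents therefore violate neither safety nor the invariants.

*Hop endpoints exist.* The open $4d$-neighborhood of the next $30d$ of a hopper's path has $*$-diameter at most $38\sqrt2\,d<60d$. It contains at most one agent of each class, and hence at most three besides the hopper. Each excludes an open interval of advances of length at most $8d$. These intervals cannot cover $[d,30d]$.

*The invariants persist.* By Lemma S5, simultaneous hoppers start more than $150d/\sqrt2>106d$ apart. Their segments are more than $46d$ apart, so their maneuvers do not interact. The choice of endpoints preserves the first invariant, and Lemma S5 preserves the second.

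*The maneuver is safe.* A bystander is closer than $d$ to the segment and at least $4d$ from both endpoints. Its coordinate $x_b$ is thus more than $3d$ from either end. The coordinates of two bystanders differ by more than $\sqrt{12}\,d>3d$. The hopper's displacement intervals are therefore disjoint and lie inside the segment.

When $|x-x_b|\le d$, the hopper and $b$ are at least $d/2$ from the line on opposite sides. Otherwise their longitudinal separation exceeds $d$. The hopper is thus safe from every bystander.

Any other stationary agent is at least $d$ from the segment, so it is safe from an undisplaced hopper. A displaced hopper is within $3d$ of a bystander's rest position, which is at least $4d$ from that agent. Two agents that do not hop stay at least $4d-d$ apart.

*The maneuver is local.* A bystander is within $31d$ of its hopper. The hop decision and endpoint depend only on agents within $150d$ of the hopper, all of which the bystander sees. Both can compute the same maneuver. The hopper's route has length at most $30\sqrt2\,d$, so the three phases fit in one round at speeds at most one.

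Lemma S5, applied to each class, gives liveness. ∎

## S5. Proofs of the main results

### S5.1. Proof of Theorem 1

For conclusion 1, scale lengths so that $d-2w=1$, and put $L=\lceil30R\rceil\le31R$. Start the band (S4) at depth $\rho/2$. It has at most $13\cdot2^{18}(31R)^6$ agents. By Lemma S4, it is resolvable and its encounter angle is below $60^\circ$.

While all agents cruise, the band has depth $\rho/2-t$. Lemma S2 keeps all distances at least $0.9L>R$ until the depth reaches $S_0$. Every controller with reaction range $R$ therefore reaches that configuration. If the continuation is safe, Proposition S1 applies to the reference points, and none reaches the circle.

Conclusions 2 and 3 are Propositions S3 and S5.

For conclusion 4, Proposition S4 covers the first case. In the second case, no line strictly separates the compact set $H$ from the origin, so $0\in\operatorname{conv}H$. By Carathéodory's theorem, $0$ is a convex combination of at most three headings of $H$.

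Since $H$ contains no opposite headings, exactly three are needed. They are pairwise nonparallel and have positive coefficients. These properties survive small perturbations, so the three headings can be taken in the interior of $H$. Proposition S2 completes the proof. ∎

### S5.2. Proof of Corollary 1

The radii of the bands (S4) for consecutive integers $L$ have ratio tending to one. For large $\rho$, we can therefore choose a length unit between $(d-2w)/4$ and $(d-2w)/2$ in which $\rho$ is one of these radii. Express $R$ and $\lambda$ in this unit. Safe reference points are now at least $2$ apart, and $L\to\infty$ with $\rho$.

Consider the band at depth $S_0$ as a template. For each template agent, choose points on its lane within $L/9$ of it, spaced $2R+1$ apart. There are at least $L/(9(2R+1))$ such points. Around each, take a disk of radius $1/16$. For large $L$, these disks lie in the annulus.

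A disk contains a retained point if it contains exactly one Poisson point and its $R$-neighborhood contains no other. This event has probability

$$
p=\frac{\lambda\pi}{256}\,e^{-\lambda\pi(R+1/16)^2},
$$

which is bounded below independently of $L$. For one template agent, these events are independent. The probability that some template agent has no retained point in any of its disks is thus at most

$$
13\cdot2^{18}L^6\,(1-p)^{L/(9(2R+1))}\longrightarrow0.
$$

Otherwise, select one retained point for each template agent. The selected points are distinct by Lemma S2.

The heading angle at $x$ is $\arg x+\arccos(\rho/|x|)$. Its gradient has norm $(|x|^2-\rho^2)^{-1/2}$, which is at most $4\alpha$ on the chosen disks. Each selected heading is therefore within $\alpha/4$ of its template lane's heading. During its first $1/\alpha$ of progress, the reference point stays within $1/16+1/4<1/2$ of that lane.

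Project the selected reference points orthogonally onto their template lanes. The projections start near depth $S_0$ and move forward. Each would reach $\sigma=0$ before its agent's progress reached $1/\alpha$.

In a safe-and-live motion, some projection would reach zero first. Up to that time, all projections would be at least $1$ apart. This contradicts Proposition S1. ∎
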